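# What a Negative Price Costs: Exact Solution and Lower Bounds for Sequentially Coupled Bilinear Programs with Monotone Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequentially coupled bilinear programs (SCBP) maximize a price-weighted sum of products of a release and a storage-dependent head. Ploussard, Usis, Iwakin, and Pavičević recently introduced this class and solved it approximately by mixed-integer linear programming (MILP). We study the cost of removing the approximation error when the head is a nondecreasing continuous piecewise linear function of the storage. Consider a rational instance with $T$ periods, $k$ negative prices, and encoding length $L$. First, we show that dynamic programming solves it exactly in time $2^{O(k)}T^{O(\log T)}L^{O(1)}$. Each negative price thus costs only a constant factor, although it allows optimal trajectories to cross. Second, when head equals storage and $k\le T/2$, we show that the worst-case number of pieces of the value function is $2^{\Theta(k)}T^{(1/2+o(1))\log_2T}$. Third, under the Exponential Time Hypothesis, neither $O(k)$ nor $O(\log T)$ in the running time can be improved in order. Finally, the MILP approximation is NP-hard at every fixed degree of accuracy, even on instances whose original form is a convex quadratic program.

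## 1 Introduction

The revenue of a hydropower plant is the product of a price, a water release, and a hydraulic head, and every release lowers the head available later. Ploussard et al. [1] formalized this structure as the class of sequentially coupled bilinear programs (SCBP). These are quadratic programs (QPs), generally nonconvex, with one state variable per period. Their prices may have either sign, as they do in electricity markets.

Bilinear terms are usually handled by convex envelopes [2] or by continuous piecewise linear (CPWL) approximations and their MILP formulations [3,4]. The approximation in [1], called $MILP(n)$, has an objective error of order $1/n^2$, and it performs well on long horizons at a 1% optimality gap. Its authors ask for a theoretical account of how it compares with the original QP.

Exact algorithms for related problems use dynamic programming. They run in polynomial time for box-constrained QPs on forests [5] and for convex QPs with indicators on trees [6]. Neither result allows release bounds, which constrain differences of consecutive states. Kolmogorov et al. [7] treat total variation with nonconvex piecewise linear state costs, and note that quadratic pieces might cause exponential growth. The algorithm of Kuric et al. [8] allows nonconvex piecewise quadratic costs on both states and differences, with an exponential worst-case bound.

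To our knowledge, the literature gives no subexponential exact algorithm for SCBP. When prices are nonnegative, a classical exchange argument [9] keeps optimal trajectories from crossing. One negative price destroys this order. Guessing the active release bounds does not restore it, because trajectories with inactive bounds may or may not cross. We show that the crossings follow few patterns, and that this is enough. The contributions are as follows.

- First, for a nondecreasing CPWL head function, we bound the size of the value function and obtain an exact algorithm with running time $2^{O(k)}T^{O(\log T)}L^{O(1)}$ (Theorems 1 and 2).
- Second, for $k\le T/2$, we construct instances with linear head whose value functions have at least $2^kT^{(1/2-o(1))\log_2T}$ pieces. The constant $1/2$ matches the upper bound (Theorem 3).
- Third, under the Exponential Time Hypothesis (ETH), both superpolynomial factors of the running time are necessary (Theorem 4).
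- Finally, for every fixed $n$, solving $MILP(n)$ exactly is NP-hard even with constant prices and linear head (Theorem 5).

The quasi-polynomial factor arises from halving recursions, as in the bounds of Gusfield [10] and Carstensen [11] for parametric shortest paths. Other borrowed ideas are credited where they are used.

Section 2 introduces the value function, and Section 3 bounds its size. Section 4 constructs worst-case instances. Section 5 treats the MILP approximation, and Section 6 concludes.

## 2 Value function of the problem

### 2.1 Problem formulation

The SCBP problem of [1] is

$$
\begin{aligned}
\max\ &\sum_{t=1}^T w_tX_tY_t\\
\text{s.t. }\ &S_t-S_{t-1}=I_t-X_t,\qquad Y_t=h(S_t),\\
&X_t\in[\underline X_t,\overline X_t],\qquad Y_t\in[\underline Y_t,\overline Y_t],\qquad t=1,\dots,T.
\end{aligned}
$$

The initial storage $S_0$, the inflows $I_t$, and the prices $w_t$ are given. Throughout, $h:\mathbb R\to\mathbb R$ is a nondecreasing CPWL function with $K$ pieces. The data are rational with encoding length $L$, and $k$ is the number of periods with $w_t<0$. We assume $T\ge2$. We also assume feasibility, which can be checked by propagating intervals.

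A *trajectory* is a storage vector $x=(x_0,\dots,x_T)$ with $x_0=S_0$. Eliminating $X_t$ and $Y_t$ gives

$$
\min\ \sum_{t=1}^Tc_t(x_{t-1},x_t)\quad\text{s.t.}\quad x_t\in J_t,\quad x_t-x_{t-1}\in[l_t,u_t]. \tag{1}
$$

Here $c_t(r,s)=w_t(s-r-I_t)h(s)$, $l_t=I_t-\overline X_t$, $u_t=I_t-\underline X_t$, and $J_t$ is a closed interval.

Let $V_t(s)$ be the least cost of reaching $s$ in the first $t$ periods. Then

$$
V_t(s)=\min\{V_{t-1}(r)+c_t(r,s):\ s-r\in[l_t,u_t]\},\qquad s\in J_t. \tag{2}
$$

By induction, the domain of $V_t$ is a compact interval and $V_t$ is continuous on it. Its *pieces* are the maximal intervals on which it is a polynomial of degree at most two.

### 2.2 Canonical trajectories

Let $\pi_t(s)$ be the smallest minimizer in (2). A trajectory is *canonical* if $x_{t-1}=\pi_t(x_t)$ for all $t$. Two canonical trajectories that meet at some time agree at all earlier times.

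The endpoints of $J_t$ and the breakpoints of $h$ divide $J_t$ into at most $2K+1$ points and open intervals. The part containing $x_t$ is the *position* of $x$ at time $t$. The *mode* of period $t$ is $-1$ if $x_t-x_{t-1}=l_t$, is $+1$ if $x_t-x_{t-1}=u_t>l_t$, and is $0$ otherwise. The *type* of $x$ is the list of its positions and modes.

**Lemma 1.** *If canonical trajectories have $m$ types, then $V_T$ is the lower envelope of $m$ quadratics, each defined on a closed interval. Their coefficients and endpoints are rationals of size $L^{O(1)}$, and $V_T$ has $O(m\log 2m)$ pieces.*

*Proof.* The feasible trajectories of a type $\tau$ are described by linear equations and strict linear inequalities. Their cost is a quadratic polynomial. Let $Z$ be the space of directions that preserve these equations and $x_T$.

A canonical $x$ of type $\tau$ is a local minimizer on $x+Z$. Hence it is stationary there, and the Hessian is positive semidefinite on $Z$. Suppose that $d\in Z\setminus\{0\}$ were a null direction. Then $x\pm\epsilon d$ would both be optimal for small $\epsilon$. At the last index $t$ with $d_t\ne0$, one of them would give a smaller optimal predecessor of $x_{t+1}$. The Hessian is therefore positive definite on $Z$.

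Solving the stationarity equations gives $x=x^\tau(x_T)$, where the affine map $x^\tau$ depends only on $\tau$ and has size $L^{O(1)}$. The values $s$ for which $x^\tau(s)$ is feasible, has type $\tau$, and ends in $s$ form an interval. On its closure, the cost of $x^\tau(s)$ is a quadratic upper bound on $V_T(s)$. For every $s$, one of these bounds is attained.

The pieces of a lower envelope of $m$ quadratic arcs form a Davenport–Schinzel sequence of order four, whose length is $O(m\log2m)$ [12]. ∎

## 3 Size of the value function

In Sections 3.1–3.3 we assume that all $w_t$ are nonzero and that all slopes of $h$ are positive. The proof of Theorem 1 removes this assumption. We call period $t$ *negative* if $w_t<0$ and $l_t<u_t$, and *regular* otherwise. We fix a finite set $\mathcal F$ of canonical trajectories with distinct types, and call its elements *members*.

### 3.1 Crossing patterns

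**Lemma 2.** *Let $s<s'$, $r=\pi_t(s)$, and $r'=\pi_t(s')$. If $t$ is regular, then $r\le r'$. If $t$ is negative and $r<r'$, then $s-r'<l_t$ or $s'-r>u_t$.*

*Proof.* The case $l_t=u_t$ is immediate. In general,

$$
c_t(r,s)+c_t(r',s')-c_t(r',s)-c_t(r,s')=w_t(r-r')(h(s')-h(s)).
$$

If this quantity is positive, exchanging the predecessors must be infeasible. When $r>r'$, both exchanged moves lie between $s-r$ and $s'-r'$, so the exchange is feasible. When $r<r'$, it can fail only in the two stated ways. ∎

We define linear orders $\prec_T,\dots,\prec_0$ on $\mathcal F$. The order $\prec_T$ compares final states. If $t$ is regular, then $\prec_{t-1}$ equals $\prec_t$. If $t$ is negative, then $\prec_{t-1}$ compares the states at time $t-1$ and breaks ties by the reverse of $\prec_t$. By Lemma 2, $x\prec_ty$ always implies $x_t\le y_t$.

**Lemma 3.** *Let $t$ be negative. Over all $m$-element subsets of $\mathcal F$, at most $16^m$ different permutations carry the ranks under $\prec_t$ to the ranks under $\prec_{t-1}$.*

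*Proof.* Put $d=u_t-l_t$, and write $r_x=x_{t-1}$, $a_x=x_t-l_t$, and $b_x=x_t-u_t$. Then $b_x\le r_x\le a_x=b_x+d$. Exactly one of $a_x,b_x$ lies in the same cell $[jd,(j+1)d)$, $j\in\mathbb Z$, as $r_x$. Color $x$ red if it is $a_x$, and blue otherwise.

Suppose that $x$ precedes $y$ in both orders. The tie rule gives $r_x<r_y$, and hence $x_t<y_t$. By Lemma 2,

$$
a_x<r_y\quad\text{or}\quad r_x<b_y. \tag{3}
$$

Let $x,y$ be red. If $r_y\le a_x$, then $r_x,r_y,a_y$ share a cell, so $b_y<r_x$, contrary to (3). Thus $a_x<r_y$. Consequently no $z$ satisfies $z\prec_tx$ and $y\prec_{t-1}z$, since that would give $a_z\le a_x<r_y\le r_z$.

Let $x,y$ be blue. If $b_y\le r_x$, then $r_y,r_x,b_x$ share a cell, so $r_y<a_x$, contrary to (3). Thus $r_x<b_y$. Consequently no $z$ satisfies $z\prec_{t-1}x$ and $y\prec_tz$, since that would give $r_z<b_z$.

Each color therefore avoids a fixed pattern of length three. The number of such permutations of $i$ elements is the Catalan number, which is at most $4^i$ [13]. The full permutation is determined by the two color sequences and the permutations within the colors. This gives at most $2^m2^m4^m$ possibilities. ∎

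A *window* is a set of consecutive periods $W=\{a+1,\dots,b\}$. If it contains $\kappa$ negative periods, the list $\prec_a,\dots,\prec_b$ consists of $\kappa+1$ runs of equal orders. A *box* of $W$ is a subset of $\mathcal F$ obtained by intersecting one interval from each of these $\kappa+1$ orders. Given a list of boxes, the *signature* of a member records which of them contain it.

The next lemma turns a count of permutations into a linear bound. Arguments of this kind relate the Stanley–Wilf and Füredi–Hajnal problems [14,15].

**Lemma 4.** *For $m\ge1$ boxes of a window with $\kappa$ negative periods, at most $8\cdot128^\kappa m$ signatures occur.*

*Proof.* Choose $M\ge m$ members with distinct signatures. In each of the $\kappa+1$ orders, the intervals defining the boxes cut $\mathcal F$ into at most $2m+1$ segments.

For an $m$-element subset of the chosen members, record how many of its elements lie in each segment of each order. There are at most $\binom{3m}{m}\le8^m$ possibilities per order. Also record the $\kappa$ permutations of Lemma 3.

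Label the elements of the subset by their ranks under $\prec_b$. The permutations give the rank of each element in every order, and the counts then give its segment. These determine its signature and hence the element itself. Therefore

$$
(M/m)^m\le\binom Mm\le8^{m(\kappa+1)}16^{m\kappa}.\qquad∎
$$

### 3.2 Geometry of the optimality conditions

The members with a given position at a given time form a box. Apply Lemma 4 to these boxes, of which there are at most $(2K+1)T$. Then distinguish the at most $3^k$ choices of modes in the negative periods. This divides $\mathcal F$ into

$$
2^{O(k)}KT \tag{4}
$$

classes, within which all positions and all modes of negative periods agree. In Lemmas 5 and 6, $\mathcal F$ denotes one class with at least two members.

Let $t_0$ be the last time whose position is a point, or $0$ if there is none. All members agree up to $t_0$. For $t>t_0$, the state constraint is inactive and $h$ is affine on the common position. Let $\gamma_t\ne0$ be its slope multiplied by $w_t$. The only mixed term of $c_t(r,s)$ is $-\gamma_trs$. Up to a constant, the remaining cost is therefore

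$$
\sum_{t>t_0}\Big[\frac{\gamma_t}{2}(x_t-x_{t-1})^2+f_t(x_t)\Big],
$$

with quadratics $f_t$ common to the class.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold at each member, with $x_{t_0}$ and $x_T$ fixed. They provide multipliers $p_t$ such that

$$
x_t=x_{t-1}+\phi_t(p_t)\quad(t_0<t\le T),\qquad p_{t+1}=p_t+f_t'(x_t)\quad(t_0<t<T). \tag{5}
$$

For a regular period, $\phi_t(p)$ is the projection of $p/\gamma_t$ onto $[l_t,u_t]$. For a negative period, $\phi_t(p)$ is $l_t$, $p/\gamma_t$, or $u_t$, according to the common mode. We fix one multiplier vector for each member. Reading such conditions as a dynamical system in the plane is familiar from the Frenkel–Kontorova model [16].

Let $W=\{a+1,\dots,b\}$ with $a\ge t_0$. An *orbit* on $W$ is any vector $(x_a,\dots,x_b,p_{a+1},\dots,p_b)$ satisfying the equations of (5) that involve only these entries. Its *word* is the list of its modes in the regular periods of $W$. Each of these modes is a nondecreasing function of $p_t$. We use two facts.

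- **(O1)** For $t\in W$ and $\theta\in[0,1]$, the numbers $p_t$ and $(1-\theta)x_{t-1}+\theta x_t$ determine the orbit. Indeed, they determine $x_{t-1}$ and $x_t$, and (5) can be solved in both directions.
- **(O2)** The orbits with a given word form a convex set, because $\phi_t$ is affine on the interval of multipliers belonging to each mode.

Let $N(W)$ be the number of words of members. For such a word $\omega$, let $C_\omega$ be the convex hull of the orbits of its members, and let $B_\omega$ be the smallest box containing these members.

**Lemma 5.** *If $W$ contains $\kappa$ negative periods, then each member lies in $B_\omega$ for at most $7\cdot2^\kappa|W|$ words $\omega$.*

*Proof.* Fix a member $y$ with multipliers $p^y$ and word $\omega_0$. Consider only words $\omega$ with $y\in B_\omega$. Define

$$
H_t^\theta(\omega)=\{p_t-p_t^y:\ (x,p)\in C_\omega,\ \ (1-\theta)(x_{t-1}-y_{t-1})+\theta(x_t-y_t)=0\}.
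$$

By (O1) and (O2), these are pairwise disjoint compact intervals for fixed $t,\theta$. They are nonempty for $\theta\in\{0,1\}$, since $y\in B_\omega$. The interval of $\omega_0$ contains zero, so every other interval has a sign. Equation (5) gives $H_t^1(\omega)=H_{t+1}^0(\omega)$. It remains to compare $H_t^0$ with $H_t^1$.

Suppose that $t$ is regular. Since $\prec_{t-1}$ equals $\prec_t$, the same two members with word $\omega$ bracket $y$ at both times. Thus $H_t^\theta(\omega)$ is nonempty for every $\theta$. For two words, the set of $\theta$ at which the first interval lies below the second is closed, by compactness and disjointness. So is its complement. The order of the intervals is therefore independent of $\theta$, and so are their signs.

Suppose that $t$ is negative. If $\phi_t$ is constant, then $H_t^0=H_t^1$. Otherwise, map each orbit to

$$
(\xi,\xi')=(x_{t-1}-y_{t-1},\,x_t-y_t),\qquad\text{so that}\quad p_t-p_t^y=\gamma_t(\xi'-\xi).
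$$

By (O1), the images of the sets $C_\omega$ are disjoint convex sets. Up to fixed nonzero factors, $H_t^0(\omega)$ and $H_t^1(\omega)$ are their intersections with the two axes. Two words with the same sign at $\theta=0$ and the same sign at $\theta=1$ meet the same two half-axes. The word nearer the origin on one half-axis is also nearer on the other. Otherwise, two segments joining the half-axes, one in each convex set, would cross.

Signs thus change only in negative periods, so the words other than $\omega_0$ have at most $2^{\kappa+1}$ sign histories. Among words with one history, the ranking by distance from zero is the same throughout $W$. Along this ranking, each mode is monotone and changes at most twice. One history therefore contains at most $2|W|+1$ words. The total is at most $1+2^{\kappa+1}(2|W|+1)\le7\cdot2^\kappa|W|$. ∎

### 3.3 Joining two windows

We combine the last two lemmas by the sampling method of Clarkson and Shor [17].

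**Lemma 6.** *If a window $W$ with $\kappa$ negative periods is split into two windows $W_1,W_2$, then*

$$
N(W)\le336\cdot256^\kappa\,|W|\,\big(N(W_1)+N(W_2)\big).
$$

*Proof.* Put $\Delta=7\cdot2^\kappa|W|$. The boxes of the words on $W_1$ and $W_2$ are also boxes of $W$. Keep each of them independently with probability $1/(2\Delta)$.

Choose one member for each word on $W$. By Lemma 5, it lies in at most $2\Delta$ of the boxes, including those of its own two subwords. Call it *isolated* if these two are kept and no other box containing it is kept. This has probability at least

$$
(2\Delta)^{-2}\Big(1-\frac1{2\Delta}\Big)^{2\Delta-2}\ge\frac1{12\Delta^2}.
$$

Isolated members have distinct signatures with respect to the kept boxes. Applying Lemma 4 and taking expectations gives

$$
\frac{N(W)}{12\Delta^2}\le8\cdot128^\kappa\,\frac{N(W_1)+N(W_2)}{2\Delta}.\qquad∎
$$

### 3.4 Number of pieces and solve time

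**Theorem 1.** *If $h$ is a nondecreasing CPWL function with $K$ pieces and $k$ prices are negative, then every $V_t$ has at most*

$$
2^{O(k)}K^2\,T^{\frac12\log_2T+O(1)}
$$

*pieces. The implied constants are absolute.*

*Proof.* It suffices to treat $V_T$. First make the assumption of Sections 3.1–3.3, and consider one of the classes counted in (4).

To spread out the negative periods, give period $t$ the label

$$
t+\lfloor T/k\rfloor\cdot\#\{\text{negative periods before }t\},
$$

or the label $t$ if $k=0$. Labels are at most $2T$, and those of negative periods are more than $T/k$ apart. Choose $m$ with $2T\le2^m<4T$.

The periods after $t_0$ whose labels lie in a dyadic block of length $2^j$ form a window with $|W|\le2^j$ and $\kappa\le1+2^jk/T$. Let $N_j$ be the largest number of words on such a window. Then $N_0\le3$, and Lemma 6 gives

$$
N_j\le672\cdot256^{\,1+2^jk/T}\,2^jN_{j-1}.
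$$

Consequently,

$$
\log_2N_m\le\frac{m(m+1)}2+O(m)+64k=\frac12(\log_2T)^2+O(\log T)+64k.
$$

Members of one class have distinct words on $\{t_0+1,\dots,T\}$, so the class has at most $N_m$ members. Multiplying by (4) and applying Lemma 1 proves the bound.

In general, keep the constraints of (1), replace zero prices by $\epsilon>0$, and replace $h(s)$ by $h(s)+\epsilon s$ in the costs. The resulting value functions obey the bound and converge uniformly to $V_T$ as $\epsilon\to0$. Along a subsequence their breakpoints converge, and $V_T$ is quadratic between consecutive limit points. ∎

**Theorem 2.** *For rational SCBP instances with a nondecreasing CPWL function $h$ and $k$ negative prices, an exact optimal solution can be computed in time $2^{O(k)}T^{O(\log T)}L^{O(1)}$.*

*Proof.* Compute $V_1,\dots,V_T$ from (2). For one piece of $V_{t-1}$ and one piece of $h$, the minimum over $r$ is attained at an endpoint of the feasible interval or at a stationary point. This yields $O(1)$ quadratic arcs in $s$. Their lower envelope is found by sorting all endpoints and pairwise intersections.

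Numbers do not grow from one period to the next. By Lemma 1, the pieces of every $V_t$ have rational coefficients of size $L^{O(1)}$. By continuity, each breakpoint is a root of the difference of two such quadratics. Each step therefore uses algebraic numbers of bounded degree and polynomial size. Its running time is polynomial in $L$ and in the number of pieces, which Theorem 1 bounds.

Finally, take the smallest minimizer of $V_T$ and apply $\pi_T,\dots,\pi_1$. By Lemma 1 and its proof, this trajectory is rational of polynomial size. ∎

**Remark 1.** Up to $O(\log^2T)$ negative prices, placed anywhere in the horizon, leave the running time at $T^{O(\log T)}L^{O(1)}$.

## 4 Worst-case instances

We first build rapidly oscillating costs in an auxiliary model. We then convert that model into an SCBP instance and derive the lower bounds.

### 4.1 Simulation of periodic costs

For an integer $q\ge1$, let $D_q(x)=\frac12\operatorname{dist}(x,q\mathbb Z)^2$. A *chain* acts on a real state by a sequence of operations of two kinds.

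- A *toll* of period $q$ charges $cD_q(x-\xi)$ at the current state $x$. Here $c\ne0$, and $\xi$ is its *shift*. Its Lipschitz constant is $|c|q/2$.
- A *spring* of stiffness $\gamma>0$ is a sequence of *links*. Each link moves the state by a chosen amount $v$, at cost $\gamma v^2/2$ plus an affine function of $v$. The last link is unrestricted. Every other link restricts $v$ to a compact interval.

All parameters are rational. A chain is *admissible* if every toll with $c<0$ is immediately followed by a spring of stiffness greater than $|c|$. For $0<\eta\le1$, a chain *$\eta$-simulates* a function $G$ if the following conditions hold.

- **(S1)** Every path from $r$ to $s$ costs at least $G(r)+|s-r|/\eta-\eta$.
- **(S2)** From every $r$ there is a path of total length at most $\eta$ and cost at most $G(r)+\eta$.

**Lemma 7.** *Let $G$ be a toll of period $q$, and let $B\ge2$ be an integer. Then $G$ is $\eta$-simulated by an admissible chain consisting of a toll, a spring with at most $B+2$ links, and another toll. Both tolls have period $Q=Bq$ and the shift of $G$.*

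*Proof.* By translation, assume $G=cD_q$. Put $\delta=\min\{1/4,\eta/(|c|q)\}$, and let $P(x)$ be the average of $G$ over $[x-\delta,x+\delta]$. Then $P$ is even, $q$-periodic, and $C^1$, with $|P-G|\le\eta/2$.

Within distance $\delta$ of $q/2+q\mathbb Z$ we have $P''=c-cq/(2\delta)$, and elsewhere $P''=c$. These values have opposite signs. Write them as $b$ and $b-\mu$, where $0<b<\mu$. In $[-Q/2,Q/2]$, the smaller value occurs on $m\le B+1$ intervals $[\alpha_i,\beta_i]$.

Put $A=b+\mu$ and $\beta_{m+1}=-bQ/(2\mu)$. Define

$$
\psi(z)=C+\sum_{i=1}^{m+1}\Big(\frac{z_i^2}{2\mu}-\beta_iz_i\Big),\qquad
\widetilde P(\rho)=\frac A2\rho^2+\min_z\Big\{\psi(z)+\rho\sum_iz_i\Big\},
$$

where $0\le z_i\le\mu(\beta_i-\alpha_i)$ for $i\le m$, and $z_{m+1}$ is free. The minimizing $z_i$ is the projection of $\mu(\beta_i-\rho)$ onto its range. Hence $\widetilde P$ is $C^1$, with second derivative $b-\mu$ on the $m$ intervals and $b$ elsewhere. Moreover, $\widetilde P'(Q/2)=0=P'(Q/2)$. Choose $C$ so that the values at $Q/2$ also agree. Then

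$$
\widetilde P=P\ \text{ on }[-Q/2,Q/2],\qquad\widetilde P\ge P\ \text{ on }\mathbb R. \tag{6}
$$

Let $M=A+\eta^{-3}+4\mu Q(1+\mu Q)/\eta$. The chain consists of the toll $(A-M)D_Q$, links with moves $z_i/M$ and total cost $\psi(z)$, and the toll $MD_Q$. Its stiffness is $M^2/\mu>M-A$, so it is admissible.

Expanding the last toll shows that a path from $r$ to $s=r+\sum_iz_i/M$ costs

$$
\min_{\rho\in r+Q\mathbb Z}\Big\{(M-A)\Big(\frac{\rho^2}2-D_Q(r)\Big)+\frac A2\rho^2+\psi(z)+\rho\sum_iz_i\Big\}+\frac M2(s-r)^2.
$$

The first term in the braces is nonnegative. By (6) and periodicity, the cost is at least $P(r)+M(s-r)^2/2$. Since $M\ge\eta^{-3}$, the last term is at least $|s-r|/\eta-\eta/2$. This proves (S1).

For (S2), take $|\rho|\le Q/2$ and the minimizing $z$, for which $\sum_i|z_i|\le2\mu Q$. The path has length at most $2\mu Q/M\le\eta$ and cost at most $P(r)+2\mu^2Q^2/M\le G(r)+\eta$. ∎

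**Lemma 8.** *Let $B_1,\dots,B_j\ge2$ be integers. A toll $G$ of period $q$ is $\eta$-simulated by an admissible chain with at most $\sum_i2^{i-1}(B_i+2)$ links. All its tolls have period $qB_1\cdots B_j$ and the shift of $G$. It can be computed in time polynomial in $2^j$, $\max_iB_i$, and the encoding length of $(G,\eta)$.*

*Proof.* The case $j=1$ is Lemma 7. For $j>1$, apply that lemma with $B_1$ and $\eta/2$, obtaining tolls $G_1,G_2$. Let $\Lambda$ be the sum of the Lipschitz constants of $G$ and $G_1$, and put $\eta'=\eta/(4+2\Lambda)$. By induction, replace $G_1$ and $G_2$ by $\eta'$-simulations using $B_2,\dots,B_j$.

Consider a path from $r$ to $s$ that enters the middle spring at $r'$ and leaves it at $s'$. The three instances of (S1) bound its cost from below by

$$
G(r)+\Big(\frac1{\eta'}-\Lambda\Big)|r'-r|+\frac2\eta|s'-r'|+\frac1{\eta'}|s-s'|-\frac\eta2-2\eta'.
$$

This implies (S1). Joining the three paths given by (S2) yields length at most $\eta/2+2\eta'\le\eta$. Their cost is at most $G(r)+\eta/2+(2+\Lambda)\eta'=G(r)+\eta$.

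Each new parameter results from a bounded number of arithmetic operations on the previous parameters and on integers of order $B_1$. Encoding lengths thus grow by at most a constant factor per level, apart from a term $O(\log B_i)$. This proves the time bound. ∎

### 4.2 Conversion into an SCBP instance

**Lemma 9.** *Consider an admissible chain with $\ell\ge1$ links, whose tolls have periods at least $4R$ and shifts in $[-R,R]$. Restrict its paths to start in a given closed interval and to stay in $[-R,R]$. After a positive rescaling of each state, minimizing their cost is, up to a known constant, an SCBP instance with $h(S)=S$, $\ell+1$ periods, and positive prices. The conversion takes polynomial time.*

*Proof.* On $[-R,R]$ every toll equals $c(x-\xi)^2/2$. Write the successive states as $x_1,\dots,x_{\ell+1}$, and put $x_0=0$. Up to a constant, the cost is

$$
\sum_t\big(a_tx_t^2-b_tx_{t-1}x_t+e_tx_t\big).
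$$

Here $b_t>0$ is the stiffness of the link entering $x_t$, and we set $b_1=1$. The number $2a_t$ is the sum of the stiffnesses of the links adjacent to $x_t$ and the coefficients of the tolls at $x_t$. Admissibility gives $a_t>0$. A restricted link is followed by another link of the same spring, so $a_t=b_t$ whenever the entering link is restricted.

Set

$$
\lambda_0=1,\qquad\lambda_t=\lambda_{t-1}\frac{a_t}{b_t},\qquad S_t=\lambda_tx_t,\qquad w_t=\frac{a_t}{\lambda_t^2},\qquad I_t=-\frac{e_t}{w_t\lambda_t}.
$$

Then $w_t(S_t-S_{t-1}-I_t)S_t$ is the $t$-th summand above. For a restricted link, $\lambda_t=\lambda_{t-1}$, so its restriction is a pair of bounds on $X_t$. In the other periods, choose redundant finite bounds on $X_t$. The state restrictions are bounds on $Y_t$. ∎

**Remark 2.** The formulation in [1] imposes no signs on storages, releases, or inflows, but in Lemma 9 they can all be made nonnegative. For a large $\Gamma$ and all $t\ge1$, add $\Gamma(T+1-t)/w_t$ to $S_t$ and $\Gamma/w_t$ to $X_t$, and adjust the inflows and bounds. The objective changes by a constant, because $\sum_tS_t+\sum_t(T+1-t)X_t$ is constant. A negative inflow can then be replaced by a fixed release in an extra period with price zero.

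### 4.3 Lower bounds

**Theorem 3.** *For all sufficiently large $T$ and all $0\le k\le T/2$, there is an instance with $h(S)=S$ and $k$ negative prices for which $V_T$ has at least*

$$
2^k\,T^{\frac12\log_2T-O(\log\log T)}
$$

*pieces.*

*Proof.* Take the largest $j$ with $(j+2)2^j\le T/2$, so that $j=\log_2T-\log_2\log_2T-O(1)$. Apply Lemma 8 to $G=D_1$ with $\eta=1/100$ and $B_i=2^{j+1-i}$. The chain has fewer than $(j+2)2^j$ links, and its tolls have period $4R=2^{j(j+1)/2}$. Apply Lemma 9 with starting interval $[-R,R]$.

Up to rescaling and a constant, the value function is the least cost $U(s)$ of a path ending in $s$. By (S1), $U(s)\ge D_1(s)-\eta$, so $U\ge1/8-\eta$ at half-integers. By (S2), $U\le\eta$ at some point within $\eta$ of each integer in $(-R,R)$. Thus $U$ makes at least $4R-4$ alternating rises and falls. A quadratic piece has at most two monotone parts, so there are at least $2R-3$ breakpoints.

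We now show that one negative price doubles the number of breakpoints. Let $V$ be the current value function, with domain $J$. Append a period with $w=-1$, $I=0$, $X\in[-d,d]$, and redundant head bounds. Its cost is $rs-s^2$. Since $V$ is Lipschitz, for large $d$ the function $r\mapsto V(r)+rs$ is increasing when $s\in J+d$ and decreasing when $s\in J-d$. On these two disjoint intervals, the new value function equals $V(s-d)-ds$ and $V(s+d)+ds$, respectively.

Append $k$ such periods, and fill the horizon with periods having $X=I=0$ and $w=1$. The result has at least $2^k(2R-3)$ breakpoints. ∎

ETH implies that 3-SAT with $\nu$ variables has no algorithm with running time $2^{o(\nu)}$. The Partition problem asks whether positive integers $a_1,\dots,a_m$ can be divided into two sets with equal sums. By the sparsification lemma [18] and the standard reductions, ETH also excludes time $2^{o(m)}$ for Partition with integers of $O(m)$ bits.

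The next proof uses the Chinese remainder encoding of Stockmeyer and Meyer [19]. Its second part is a variant of the classical hardness argument for nonconvex QP [20].

**Theorem 4.** *Consider the exact solution of SCBP with $h(S)=S$.*

*(a) Under ETH, no algorithm runs in time $L^{o(\log L)}$, even if all prices are positive.*

*(b) With prices in $\{-1,1\}$, the problem is NP-hard. Under ETH, it has no algorithm with running time $2^{o(k)}L^{O(\log L)}$.*

*Proof.* (a) Take a 3-CNF formula with $\nu$ variables and $O(\nu^3)$ distinct clauses. Put $j=\lceil\sqrt\nu\rceil$, and divide the variables into $j$ groups of size at most $j$. Choose primes $p_i\in(2^{j+i-1},2^{j+i})$ for $1\le i\le j$. Their product $\bar p$ is at most $2^{2j^2}$.

An integer $x$ assigns to group $i$ the last $j$ binary digits of $x\bmod p_i$. Every assignment arises from some $x\in[0,\bar p]$. The truth of a clause depends only on $x$ modulo a product $q\le2^{6j}$ of at most three of the primes.

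Let $E_q(x)=\max\{0,1-\operatorname{dist}(x,q\mathbb Z)\}$. Let $\Theta(x)$ be the sum of $E_q(x-a)$ over all clauses and all residues $0\le a<q$ that falsify them. This function linearly interpolates the number of falsified clauses between integers. Its minimum on $[0,\bar p]$ is $0$ if the formula is satisfiable, and at least $1$ otherwise.

For $q\ge2$ we have the identity

$$
D_q(x+1)-2D_q(x)+D_q(x-1)=1-qE_q(x-q/2).
$$

Hence $\Theta$ is a known constant plus a sum of $m=2^{O(j)}$ tolls $G_1,\dots,G_m$. Their shifts lie in $[-R,R]$, where $R=\bar p+1$. Let $\Lambda$ be the sum of their Lipschitz constants, and put $\eta=1/(3m(1+\Lambda))$. Simulate each toll by Lemma 8 with $B_1=\dots=B_j=2^{2j+3}$, and concatenate the chains. All resulting tolls have period at least $4R$.

Since $1/\eta\ge\Lambda$, (S1) shows that every path from $r$ costs at least $\sum_iG_i(r)-1/3$. By (S2), some path from $r$ has length at most $1/3$ and cost at most $\sum_iG_i(r)+1/3$. Lemma 9, with starting interval $[0,\bar p]$, therefore gives an instance whose optimal value decides satisfiability.

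The construction time and $L$ are $2^{O(\sqrt\nu)}$. An algorithm with running time $L^{o(\log L)}$ would thus solve 3-SAT in time $2^{o(\nu)}$.

(b) Given a Partition instance, put $A=\sum_ia_i$, $S_0=A$, and $T=2m$. Period $2i-1$ has $w=-1$, $I=a_i$, and $X\in[0,2a_i]$. Period $2i$ has $w=1$ and $I=X=a_i$. Require $Y_t\in[0,2A]$ and $Y_T=A$.

With $v_i=a_i-X_{2i-1}$, the constraints become $|v_i|\le a_i$ and $\sum_iv_i=0$. The objective is

$$
\sum_iv_iS_{2i}=\frac12\sum_iv_i^2+\frac12(S_T^2-S_0^2)=\frac12\sum_iv_i^2.
$$

It reaches $\frac12\sum_ia_i^2$ exactly when a partition exists. Here $k=m$, and $L=m^{O(1)}$ for integers of $O(m)$ bits. Both claims follow. ∎

## 5 Complexity of the CPWL approximation

We recall the approximation of [1]. The unit square is divided into regions $|x-x_0|+|y-y_0|\le1/(2n)$, with centers $(x_0,y_0)=(i/(2n),j/(2n))$ and $i+j$ odd. On each region,

$$
g_n(x,y)=xy-(x-x_0)(y-y_0).
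$$

The problem $MILP(n)$ keeps the constraints of SCBP and replaces each product $X_tY_t$ by

$$
X_tY_t+(\overline X_t-\underline X_t)(\overline Y_t-\underline Y_t)\big(g_n(x_t,y_t)-x_ty_t\big).
$$

In this section, $x_t,y_t$ denote $X_t,Y_t$ rescaled to $[0,1]$. The correction vanishes if either range is a point. The Triangle, Square, and DC formulations of [1] all represent this same problem.

Suppose that $w_t=1$, $I_t=0$, and $h(S)=S$. The original objective is then $\frac12(S_0^2-S_T^2)-\frac12\sum_tX_t^2$. It is concave, so SCBP is a convex QP and can be solved in polynomial time.

**Theorem 5.** *For every fixed $n\ge1$, solving $MILP(n)$ exactly is NP-hard, even when $w_t=1$, $I_t=0$, and $h(S)=S$.*

*Proof.* Given a Partition instance $a_1,\dots,a_m$ with sum $A$, put

$$
H=160n^2A^2,\qquad S_0=\frac H{4n},\qquad R=\Big(1-\frac3{8n}\Big)A.
$$

For $t\le m$, take $X_t\in[0,a_t]$ and $Y_t\in[0,H]$. A last period fixes $X_{m+1}=0$ and $Y_{m+1}=S_0-R$. In the variables $z_t=4n(1-X_t/a_t)\in[0,4n]$, the only remaining constraint is $\sum_ta_tz_t=3A/2$.

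On the line $y=1/(4n)$, the definition of $g_n$ gives

$$
16n^2\big(g_n(x,y)-xy\big)=\tau\big(4n(1-x)\big).
$$

Here $\tau$ is the 4-periodic linear interpolant of $\tau(0)=0$, $\tau(1)=-1$, $\tau(3)=1$, and $\tau(4)=0$.

The function $g_n-xy$ is 1-Lipschitz in $y$, and $|y_t-1/(4n)|\le A/H$. Also, $|\sum_tX_tS_t-S_0R|\le A^2$. The objective of $MILP(n)$ is therefore within $2A^2$ of

$$
S_0R+10A^2\sum_ta_t\tau(z_t).
$$

If a partition exists, take $z_t=3$ on one part and $z_t=0$ on the other. The objective is then at least $S_0R+5A^3-2A^2$.

If none exists, rounding each $z_t$ to $\{0,3\}$ changes $\sum_ta_tz_t$ by at least $3/2$. Checking the ranges $[0,3/2]$, $[3/2,3]$, and $[3,\infty)$ shows that

$$
\tau(z)\le\tfrac13\big(z-\operatorname{dist}(z,\{0,3\})\big)\qquad(z\ge0).
$$

Hence $\sum_ta_t\tau(z_t)\le A/2-1/2$, and the objective is at most $S_0R+5A^3-3A^2$. ∎

**Remark 3.** Theorems 4 and 5 concern exact solutions. Their instances use time-dependent bounds and numbers of very different magnitudes, and those of Theorem 5 have loose head bounds. They do not conflict with the performance reported in [1] at a 1% gap.

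## 6 Conclusion

For a nondecreasing CPWL head function, the approximation error of [1] can be removed at a cost of $2^{O(k)}T^{O(\log T)}L^{O(1)}$. A negative price allows optimal trajectories to cross, but in so few patterns that it contributes only a constant factor. Under ETH, both exponents have the best possible order. The CPWL approximation does not preserve this structure, since it is NP-hard even with constant positive prices.

Several questions remain. The base of the factor $2^{O(k)}$ in our proof is large, whereas our construction gives base two, and the true growth rate is unknown. We have not tested the algorithm, and value functions for realistic data may be far smaller than in the worst case. It would also be useful to know which conditions on the prices or release bounds remove the factor $T^{O(\log T)}$.
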